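\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Scalable Exact Output Synchronization of Discrete-Time Heterogeneous Multi-Agent Systems With Agent-Dependent Frequencies: Solvability by Linear Time-Invariant Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies scalable exact synchronization of discrete-time linear agents that have different models and different disturbance and noise frequencies, and that need not have any local measurement. The models range over an arbitrary, possibly infinite, class. Graphs are fixed and protocols are linear and time-invariant. We prove that scalable regulated output synchronization is solvable if and only if two conditions hold. Each agent must be able to steer its own error to zero, and one finite list of moving-average filters must sort the non-decaying, locally unobservable responses of all models into bounded layers. For scalar outputs, the second condition says that these responses do not grow exponentially and that their repeated modes lie in one finite set and have bounded multiplicity. Simple modes on the unit circle may be arbitrary and unknown to the other agents. If the responses are bounded, protocol states need not be exchanged. For synchronization without a reference we give necessary and sufficient conditions on graphs with a spanning tree and, for scalar outputs, on strongly connected graphs.
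\end{abstract}

\section{Introduction}

Synchronization of multi-agent systems (MAS) asks for local controllers, called protocols, under which the outputs of all agents agree asymptotically. Many designs are tuned to the size of the network or to its Laplacian spectrum, and they can become unstable when the network grows \cite{studli,tegling}. A \emph{scalable}, or scale-free, protocol is computed from agent models alone and works on every network that has the required connectivity \cite{book,noj}.

Liu, Zhang, Saberi and Stoorvogel \cite{LZSS} obtained scalable protocols that reject disturbances and measurement noise of known frequencies exactly. Their Theorem 1 concerns identical agents with common frequencies. These agents are non-introspective, meaning that they have no local measurement, and they are assumed to be at most weakly unstable, right-invertible and minimum-phase. Their Theorem 2 allows different models and frequencies, but each agent must be right-invertible and able to reconstruct its state and its disturbance from a local measurement. Both theorems give sufficient conditions. Neither covers non-identical non-introspective agents, even if only the frequencies differ. In that case a relative measurement mixes the modes of an agent with unknown modes of the others.

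The other scalable designs for heterogeneous MAS that we know of also assume introspection \cite{noj,noj2,noj3}. Heterogeneous non-introspective agents are treated in \cite{grip}, in continuous time, with a high gain that depends on a bound for the Laplacian spectrum. The small-gain and matrix inequality conditions of \cite{huang,gul} involve the graph as well. For identical agents without disturbances, \cite{solv} shows that weak instability is necessary, and \cite{noncol} gives conditions for scalable protocols without information exchange that are necessary for single-input single-output agents. The recent results \cite{coherent,ardelean} bound the synchronization error and do not drive it to zero.

In this paper the agents come from an arbitrary class of linear models, with or without local measurements. For fixed graphs and linear time-invariant protocols we prove the following.
\begin{itemize}
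\item Theorem \ref{thm1}, the main result, gives necessary and sufficient conditions for scalable regulated output synchronization. Apart from the reference model, the agents share only a finite list of filters, which we call a \emph{filter chain}. If the class has no filter chain, then the problem has no solution, whatever the protocol orders and the message dimension.
\item Theorem \ref{thm2} removes the information exchange when the locally unobservable responses are bounded. For scalar outputs this is the only case in which it can be removed.
\item Theorem \ref{thm3} gives necessary and sufficient conditions for output synchronization on graphs with a spanning tree and, for scalar outputs, on strongly connected graphs.
\end{itemize}
The solvability statements of both theorems of \cite{LZSS} are special cases; see Remark \ref{rem:compare} and Corollary \ref{cor}.

Several ingredients are known. Exchanging estimated outputs is used in \cite{grip}, and the gain $AC\T$ for an orthogonal $A$ is from \cite{tuna}. Cascades of consensus loops appear in \cite{noj,hansson}, and low gain replaces an exchange in \cite{noncol,luliu}. The tracking condition in Theorem \ref{thm3} is a form of the internal model principle \cite{wieland}. Rings and products of transfer matrices are standard tests of scalability \cite{studli,tegling,rodonyi}, and bounding a matrix semigroup through its traces goes back to Burnside (see \cite{radjavi}). The filter chain, the design built on it and the proof of its necessity are, to our knowledge, new.

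\subsection*{Notations}

The transpose of $A$ is $A\T$, $\|\cdot\|$ is the Euclidean norm, and $\col$ stacks vectors or matrices. A matrix is Schur if its spectral radius is less than one.

A signal is \emph{persistent} if it has the form $w(k)=CA^kh$, where all eigenvalues of $A$ have modulus at least one. A persistent signal that tends to zero is identically zero. Every solution of an autonomous linear system is the sum of a persistent solution and an exponentially decaying one. A real polynomial matrix $R(\lambda)=\sum_jR^{(j)}\lambda^j$ acts on signals as the filter $(Rw)(k)=\sum_jR^{(j)}w(k-j)$. Persistent signals are extended to $k<0$ by their defining formula, so filters map them to persistent signals.

We write $\check w(\lambda)=\sum_{k\ge0}w(k)\lambda^k$, and call a rational matrix \emph{stable} if it has no pole in $|\lambda|\le1$. If $\check w$ is rational, then $w\to0$ if and only if $\check w$ is stable. Now let $w$ be persistent with at most polynomial growth. Then all poles of $\check w$ are on the unit circle, and the transform of $Rw$ differs from $R\check w$ by a polynomial. Hence
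\begin{equation}\label{poles}
\begin{aligned}
Rw=0&\iff R\check w\text{ has no pole on the unit circle},\\
Rw\text{ is bounded}&\iff\text{all poles of }R\check w\text{ on the unit circle are simple}.
\end{aligned}
\end{equation}

A graph on the nodes $1,\dots,N$ is given by weights $a_{ij}\ge0$ with $a_{ii}=0$, where $a_{ij}>0$ stands for an edge from $j$ to $i$. The in-degrees are $d_{\rm in}(i)=\sum_ja_{ij}$ and the Laplacian is $L=\diag\{d_{\rm in}(i)\}-[a_{ij}]$. As in \cite{LZSS}, the network signals are normalized by arbitrary local bounds $\bar d_{\rm in}(i)\ge d_{\rm in}(i)$, and $D_{\rm in}=\diag\{\bar d_{\rm in}(i)\}$.

\begin{definition}
Among the graphs with $N$ nodes, $\mathbb G^N$ is the set of those with a directed spanning tree and $\mathbb G^N_{\rm sc}$ is the set of strongly connected ones. For a nonempty root set $\mathscr C$, $\mathbb G^N_{\mathscr C}$ is the set of those in which every node is in $\mathscr C$ or can be reached from $\mathscr C$.
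\end{definition}

\section{Scalable regulated output synchronization of heterogeneous MAS with agent-dependent frequencies}\label{sec:reg}

\subsection{Problem formulation}

Agent $i$ and its disturbance generator are described by
\begin{equation}\label{agent}
\left\{\begin{aligned}
x_i(k+1)&=A_ix_i(k)+B_iu_i(k)+E_i\omega_i(k),\\
\omega_i(k+1)&=S_i\omega_i(k),\\
y_i(k)&=C_ix_i(k)+G_i\omega_i(k),\\
z_i(k)&=C_i^mx_i(k)+G_i^m\omega_i(k),
\end{aligned}\right.
\end{equation}
with output $y_i\in\R^p$ and local measurement $z_i$. The agent is non-introspective if $C_i^m=0$ and $G_i^m=0$. The matrices in \eqref{agent} form its \emph{model}. We fix an arbitrary nonempty class $\cF$ of models with the same $p$. A network may contain any models from $\cF$, each of them any number of times. The reference is generated by
\begin{equation}\label{exo}
x_r(k+1)=A_rx_r(k),\qquad y_r(k)=C_rx_r(k),
\end{equation}
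and $e_i=y_i-y_r$. The exosystem may be absent, in which case $y_r=0$.

Let $\iota_i=1$ for $i\in\mathscr C$ and $\iota_i=0$ otherwise, and put
\begin{equation}\label{Lam}
\Lambda=[\Lambda_{ij}]=(2I+D_{\rm in})^{-1}(L+\diag\{\iota_i\}).
\end{equation}
For a graph in $\mathbb G^N_{\mathscr C}$, the matrix $D=I-\Lambda$ is nonnegative, has row sums at most one, and is Schur \cite[Section 3]{noj}. Agent $i$ receives
\begin{equation}\label{zeta}
\zeta_i=\sum_{j=1}^N\Lambda_{ij}e_j,\qquad \hat\zeta_i=\sum_{j=1}^N\Lambda_{ij}\eta_j,
\end{equation}
where $\eta_j\in\R^q$ is a message produced by the protocol of agent $j$. These are the signals used by the regulating protocols of \cite{LZSS,noj}; in \cite{LZSS} the term of $\hat\zeta_i$ containing $\iota_i$ is written separately. A protocol has the form
\begin{equation}\label{form}
\left\{\begin{aligned}
x_{i,c}(k+1)&=A_{i,c}x_{i,c}(k)+B_{i,c}\zeta_i(k)+C_{i,c}\hat\zeta_i(k)+D_{i,c}z_i(k),\\
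u_i(k)&=E_{i,c}x_{i,c}(k)+F_{i,c}\zeta_i(k)+G_{i,c}\hat\zeta_i(k)+H_{i,c}z_i(k),\\
\eta_i(k)&=M_{i,c}x_{i,c}(k).
\end{aligned}\right.
\end{equation}

\begin{problem}\label{prob1}
Given $\cF$ and \eqref{exo}, the \textbf{scalable regulated output synchronization} problem is to choose $q\ge0$ and one protocol \eqref{form} for each model in $\cF$ such that $e_i(k)\to0$ for all $i$. This must hold for every $N\ge1$, every choice of $N$ models from $\cF$, every root set $\mathscr C$, every fixed graph in $\mathbb G^N_{\mathscr C}$, all bounds $\bar d_{\rm in}(i)$, and all initial states of \eqref{agent}, \eqref{exo} and \eqref{form}.
\end{problem}

Thus an agent knows the class and its own model, but not which other models are present. With $\xi_i=\col(x_i,\omega_i,x_r)$, we write \eqref{agent} and \eqref{exo} as
\begin{equation}\label{stack}
\xi_i(k+1)=\tilde A_i\xi_i(k)+\tilde B_iu_i(k),\qquad e_i=\tilde C_i\xi_i,\qquad z_i=\tilde C_i^m\xi_i.
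\end{equation}
We index an object by $\sigma\in\cF$ or by $i$, according to whether we refer to a model or to an agent with that model.

\begin{definition}
Let $\cH_\sigma$ be the intersection of the unobservable subspace of $(\tilde C^m_\sigma,\tilde A_\sigma)$ with the spectral subspace of $\tilde A_\sigma$ for the eigenvalues of modulus at least one. The signals
\[
w_h(k)=\tilde C_\sigma\tilde A_\sigma^kh,\qquad h\in\cH_\sigma,
\]
are the \textbf{hidden responses} of $\sigma$. They form a vector space $\cW_\sigma$. The model \textbf{can track} a signal $w$ if for every initial state of \eqref{stack} some input sequence gives $e(k)-w(k)\to0$.
\end{definition}

For a non-introspective agent, every persistent free response is hidden.

\begin{definition}
A finite list $R_1,\dots,R_s$ of real polynomial matrices with $p$ columns is a \textbf{filter chain} for $\cF$ if the following holds for every $\sigma\in\cF$ and every nonzero $w\in\cW_\sigma$: the signals $R_1w,\dots,R_sw$ are not all zero, and the first nonzero one is bounded.
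\end{definition}

The solvability conditions will be the following.
\begin{enumerate}
\item[C1.] Every model in $\cF$ can track the zero signal.
\item[C2.] The class $\cF$ has a filter chain.
\end{enumerate}
Condition C1 holds if each $(C_\sigma,A_\sigma,B_\sigma)$ is right-invertible. Indeed, the transfer matrix then has a right inverse that is causal after a delay, so the output can be prescribed from some time on. The next lemma, proved in Appendix \ref{appA}, makes C2 explicit in the main cases.

\begin{lemma}\label{lem:poly}
Consider the following statements.
\begin{enumerate}
\item[(i)] There is a nonzero real polynomial $\varphi$, with all its roots on the unit circle, such that $\varphi w$ is bounded for all $\sigma\in\cF$ and $w\in\cW_\sigma$.
\item[(ii)] Condition C2 holds.
\item[(iii)] Every hidden response has at most polynomial growth.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii). If $p=1$, then (i) and (ii) are equivalent. If $\sum_\sigma\cW_\sigma$ is finite-dimensional, for instance if $\cF$ is finite, then all three are equivalent.
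\end{lemma}

\subsection{Protocol design with information exchange}

The design uses two lemmas, which are proved in Appendix \ref{appB}. The first is a version of the classical output stabilization theorem \cite{wonham}. The second is a weighted small-gain estimate.

\begin{lemma}\label{lem:F}
If the system \eqref{stack} can track zero, then there is a matrix $F_i$ such that $\tilde C_i(\tilde A_i+\tilde B_iF_i)^k\to0$ exponentially.
\end{lemma}

\begin{lemma}\label{lem:diss}
Let $D=[d_{ij}]$ be nonnegative with row sums at most one. Suppose that $D$ is either Schur, or irreducible and row stochastic. Let signals $o_i$, $\nu_i=o_i-\sum_jd_{ij}o_j$ and sequences $V_i\ge0$ satisfy
\begin{equation}\label{diss}
V_i(k+1)-V_i(k)\le-2\nu_i(k)\T o_i(k)+\tfrac34\|\nu_i(k)\|^2 .
\end{equation}
Then $\nu_i(k)\to0$ for every $i$.
\end{lemma}

Assume C1 and C2. Fix a filter chain, put $R=\col(R_1,\dots,R_s)$, and let $\tau$ be the degree of $R$. Each agent carries out three steps, using only $R$ and its own system \eqref{stack}.

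\medskip\noindent\textbf{Step 1: Remodeling the agent}

First factor out of the state space the invariant subspace $\{h\in\cH_i:w_h=0\}$. Then append $e_i(k-1),\dots,e_i(k-\tau)$ to the state. We keep the notation \eqref{stack} for the result. The appended dynamics is nilpotent and affects neither $e_i$ nor $z_i$. Hence $\cW_i$ and C1 are unchanged, and $h\mapsto w_h$ is now a bijection from $\cH_i$ to $\cW_i$. There is a matrix $C_i^R$ with
\[
(Re_i)(k)=C_i^R\xi_i(k),\qquad k\ge\tau .
\]
For $h\in\cH_i$ it follows that $C_i^R\tilde A_i^kh=(Rw_h)(k)$ for all $k$, since both sides are persistent.

Choose $F_i$ by Lemma \ref{lem:F}. The pair induced by $(\tilde C_i^m,\tilde A_i)$ modulo $\cH_i$ is detectable. Choose $H_i$ such that $\tilde A_i-H_i\tilde C_i^m$ is Schur modulo $\cH_i$. On $\cH_i$ this matrix equals $\tilde A_i$.

\medskip\noindent\textbf{Step 2: Splitting the hidden dynamics into layers}

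The subspaces
\[
\cN_{i,l}=\{h\in\cH_i:\ R_1w_h=0,\dots,R_lw_h=0\}
\]
are $\tilde A_i$-invariant, with $\cN_{i,0}=\cH_i$ and $\cN_{i,s}=\{0\}$. Choose coordinates $h=J_i\col(h^1,\dots,h^s)$ on $\cH_i$ in which $\cN_{i,l}$ is given by $h^1=0,\dots,h^l=0$. We call $h^l$ the $l$th \emph{layer}; it may be empty. In these coordinates the restrictions of $\tilde A_i$ and $C_i^R$ to $\cH_i$ are block lower triangular. Denote their diagonal blocks by $A_{i,l}$ and $C_{i,l}$. Then
\begin{equation}\label{layerout}
(R_lw_h)(k)=C_{i,l}A_{i,l}^kh^l\qquad\text{for }h\in\cN_{i,l-1}.
\end{equation}
If $h^l\ne0$, this signal is nonzero, and it is bounded by the chain property. So $(C_{i,l},A_{i,l})$ is observable and the powers of $A_{i,l}$ are bounded. Since its eigenvalues have modulus at least one, $A_{i,l}$ is similar to an orthogonal matrix. After changing and scaling the basis of each layer we have
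\[
A_{i,l}\T A_{i,l}=I,\qquad\|C_{i,l}\|^2\le\tfrac34 .
\]
Define $K_i=J_i\diag\{A_{i,1}C_{i,1}\T,\dots,A_{i,s}C_{i,s}\T\}$.

\medskip\noindent\textbf{Step 3: Obtaining the protocol}

The protocol of agent $i$ is
\begin{equation}\label{prot}
\left\{\begin{aligned}
\hat\xi_i(k+1)&=(\tilde A_i+\tilde B_iF_i)\hat\xi_i(k)+H_i\big(z_i(k)-\tilde C_i^m\hat\xi_i(k)\big)+K_i\big((R\zeta_i)(k)-\hat\zeta_i(k)\big),\\
u_i(k)&=F_i\hat\xi_i(k),\qquad \eta_i(k)=C_i^R\hat\xi_i(k).
\end{aligned}\right.
\end{equation}
It has the form \eqref{form}, with $\hat\xi_i$ and the last $\tau$ values of $\zeta_i$ as its state. The message dimension $q$ is the number of rows of $R$.

\begin{theorem}\label{thm1}
Consider any class $\cF$ of models \eqref{agent} and any exosystem \eqref{exo}. Problem \ref{prob1} is solvable if and only if C1 and C2 hold. In that case the protocol \eqref{prot} solves it, and on each network the errors decay exponentially.
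\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm1}]
\emph{Sufficiency.} For $k\ge\tau$ the estimation errors $\delta_i=\xi_i-\hat\xi_i$ satisfy
\begin{equation}\label{err}
\delta_i(k+1)=(\tilde A_i-H_i\tilde C_i^m)\delta_i(k)-K_i\sum_j\Lambda_{ij}C_j^R\delta_j(k).
\end{equation}
We show that every persistent solution of \eqref{err} is zero. The range of $K_i$ lies in $\cH_i$, so $\delta_i$ decays modulo $\cH_i$. A persistent solution therefore has the form $\delta_i=J_i\col(h_i^1,\dots,h_i^s)$.

Suppose that the layers $1,\dots,l-1$ vanish identically for all agents. By the triangular structure,
\begin{equation}\label{layer}
h_i^l(k+1)=A_{i,l}\big(h_i^l(k)-C_{i,l}\T\nu_i(k)\big),\qquad o_i=C_{i,l}h_i^l,\qquad\nu_i=\sum_j\Lambda_{ij}o_j .
\end{equation}
Since $A_{i,l}$ is orthogonal, the increment of $V_i=\|h_i^l\|^2$ is $-2\nu_i\T o_i+\|C_{i,l}\T\nu_i\|^2$, so \eqref{diss} holds. By Lemma \ref{lem:diss} the persistent signals $\nu_i$ tend to zero, and hence vanish. As $\Lambda$ is invertible, all $o_i$ vanish. Observability then gives $h_i^l=0$. By induction on $l$ the solution is zero.

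Thus all solutions of \eqref{err} decay exponentially. For $k\ge\tau$,
\begin{equation}\label{est}
\hat\xi_i(k+1)=(\tilde A_i+\tilde B_iF_i)\hat\xi_i(k)+H_i\tilde C_i^m\delta_i(k)+K_i\sum_j\Lambda_{ij}C_j^R\delta_j(k).
\end{equation}
The last two terms decay exponentially, and so does $\tilde C_i(\tilde A_i+\tilde B_iF_i)^k$. Hence $\tilde C_i\hat\xi_i$ and $e_i=\tilde C_i\hat\xi_i+\tilde C_i\delta_i$ decay exponentially.

\emph{Necessity.} In a network with one agent, a solution of Problem \ref{prob1} produces an input with $e\to0$ from every initial state. This is C1. The necessity of C2 is proved in Appendix \ref{appC}.
\end{proof}

\begin{remark}\label{rem:compare}
Under the assumptions of \cite[Theorem 2]{LZSS}, the state and the disturbance are detectable from $z_i$. Then $\cW_\sigma$ is the space of reference signals for every $\sigma$, and these signals have at most polynomial growth. Lemma \ref{lem:poly} gives C2, and right-invertibility gives C1. Theorem \ref{thm1} also applies without any local measurement, for example to every finite class that satisfies C1 and has all eigenvalues of $A_\sigma$, $S_\sigma$ and $A_r$ in the closed unit disc.
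\end{remark}

\begin{remark}
Like the problems in \cite{LZSS}, Problem \ref{prob1} constrains only the outputs. The design is internally stable under the classical conditions, with no minimum-phase assumption. Suppose that \eqref{stack} is detectable from $(e_i,z_i)$, that $A_i+B_iF_i^x$ is Schur for some $F_i^x$, and that
\[
\Pi_i\diag\{S_i,A_r\}=A_i\Pi_i+B_i\Gamma_i+(E_i\ \ 0),\qquad C_i\Pi_i+(G_i\ \ {-C_r})=0
\]
has a solution. Then nothing is factored out in Step 1, and we may take $F_i\xi_i=F_i^xx_i+(\Gamma_i-F_i^x\Pi_i)\col(\omega_i,x_r)$. Since $u_i=F_i\xi_i-F_i\delta_i$, both $\delta_i$ and $x_i-\Pi_i\col(\omega_i,x_r)$ decay exponentially.
\end{remark}

\subsection{Protocol design without information exchange}

Assume C1, and assume that all hidden responses are bounded. Then $R_1=I_p$ alone is a filter chain. Carry out Steps 1 and 2 with it, and replace \eqref{prot} by
\begin{equation}\label{prot0}
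\left\{\begin{aligned}
\hat\xi_i(k+1)&=(\tilde A_i+\tilde B_iF_i)\hat\xi_i(k)+H_i\big(z_i(k)-\tilde C_i^m\hat\xi_i(k)\big)+\varepsilon_iK_i\zeta_i(k),\\
u_i(k)&=F_i\hat\xi_i(k).
\end{aligned}\right.
\end{equation}
To choose $\varepsilon_i$, let $(\bar C_i,\bar A_i,\bar B_i)$ be the quotient of $(\tilde C_i,\tilde A_i+\tilde B_iF_i,K_i)$ by its unobservable subspace. The matrix $\bar A_i$ is Schur by the choice of $F_i$. Define $P_i>0$ and $\beta_i$ by
\[
P_i-\bar A_i\T P_i\bar A_i=2\bar C_i\T\bar C_i+I,\qquad\beta_i=\|\bar A_i\T P_i\bar B_i\|^2+\|\bar B_i\T P_i\bar B_i\|,
\]
and take $\varepsilon_i>0$ with $\varepsilon_i+\beta_i\varepsilon_i^2\le\frac14$. This protocol does not depend on the class $\cF$.

\begin{theorem}\label{thm2}
If C1 holds and all hidden responses are bounded, then the protocol \eqref{prot0} solves Problem \ref{prob1} with $q=0$. If $p=1$, these two conditions are also necessary for a solution with $q=0$.
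\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm2}]
Let $\chi_i$ be the image of $\hat\xi_i$ in the above quotient. The variables $\chi_i$ and $\delta_i=\xi_i-\hat\xi_i$ of all agents obey an autonomous linear system, with $e_i=\bar C_i\chi_i+\tilde C_i\delta_i$. As before, a persistent solution has $\delta_i=J_ih_i\in\cH_i$. It therefore satisfies $e_i=\bar C_i\chi_i+C_{i,1}h_i$ and
\[
h_i(k+1)=A_{i,1}\big(h_i(k)-\varepsilon_iC_{i,1}\T\zeta_i(k)\big),\qquad
\chi_i(k+1)=\bar A_i\chi_i(k)+\varepsilon_i\bar B_i\zeta_i(k).
\]
Writing $\Delta$ for the increment in one step, we obtain
\begin{align*}
\Delta\big(\|h_i\|^2/\varepsilon_i\big)&=-2\zeta_i\T e_i+2\zeta_i\T\bar C_i\chi_i+\varepsilon_i\|C_{i,1}\T\zeta_i\|^2\\
&\le-2\zeta_i\T e_i+2\|\bar C_i\chi_i\|^2+(\tfrac12+\varepsilon_i)\|\zeta_i\|^2,\\
\Delta\big(\chi_i\T P_i\chi_i\big)&=-2\|\bar C_i\chi_i\|^2-\|\chi_i\|^2+2\varepsilon_i\chi_i\T\bar A_i\T P_i\bar B_i\zeta_i+\varepsilon_i^2\zeta_i\T\bar B_i\T P_i\bar B_i\zeta_i\\
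&\le-2\|\bar C_i\chi_i\|^2+\beta_i\varepsilon_i^2\|\zeta_i\|^2 .
\end{align*}
Adding these gives \eqref{diss} with $o_i=e_i$ and $\nu_i=\zeta_i$. By Lemma \ref{lem:diss}, all $\zeta_i$ vanish along persistent solutions. They therefore decay exponentially along every solution. Since $\Lambda$ is invertible, so do the $e_i$.

For the converse, C1 follows from Theorem \ref{thm1}, and boundedness is proved at the end of Appendix \ref{appC}.
\end{proof}

\section{Scalable output synchronization without a reference trajectory}

\subsection{Problem formulation}

Now there is no exosystem, so $e_i=y_i$ and $\xi_i=\col(x_i,\omega_i)$. Hidden responses, tracking, C1 and C2 are understood accordingly. The signals \eqref{zeta} are formed with
\begin{equation}\label{Lam2}
\Lambda=(I+D_{\rm in})^{-1}L .
\end{equation}
The matrix $D=I-\Lambda$ is row stochastic. If the graph has a spanning tree, the kernel of $\Lambda$ is spanned by the all-ones vector $\mathbf 1$.

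\begin{problem}\label{prob2}
Given $\cF$, the \textbf{scalable output synchronization} problem on $\mathbb G^N$ (respectively, on $\mathbb G^N_{\rm sc}$) is to choose $q\ge0$ and one protocol \eqref{form} for each model such that $y_i(k)-y_j(k)\to0$ for all $i,j$. This must hold for every $N$, every choice of $N$ models from $\cF$, every fixed graph in $\mathbb G^N$ (respectively, in $\mathbb G^N_{\rm sc}$), all bounds $\bar d_{\rm in}(i)$, and all initial states.
\end{problem}

\subsection{Protocol design}

On $\mathbb G^N_{\rm sc}$ we use \eqref{prot} or \eqref{prot0} unchanged. On $\mathbb G^N$ the root may receive no information, so the other agents have to follow its hidden responses. Put
\[
\cW=\sum_{\sigma\in\cF}\cW_\sigma .
\]
If this shift-invariant space is finite-dimensional, it is the space of outputs of an observable exosystem \eqref{exo}. We then design \eqref{prot} for this fictitious exosystem and apply it with \eqref{Lam2}.

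\begin{theorem}\label{thm3}
Consider any class $\cF$ of models \eqref{agent}.
\begin{enumerate}
\item[(a)] Problem \ref{prob2} on $\mathbb G^N$ is solvable if and only if $\cW$ is finite-dimensional, its signals have at most polynomial growth, and every model can track every $w\in\cW$.
\item[(b)] For Problem \ref{prob2} on $\mathbb G^N_{\rm sc}$, C1 and C2 are necessary. If $p=1$, they are also sufficient.
\item[(c)] Problem \ref{prob2} on $\mathbb G^N_{\rm sc}$ is solvable with $q=0$ if C1 holds and all hidden responses are bounded. If $p=1$, the converse holds as well.
\end{enumerate}
\end{theorem}

\begin{proof}[The proof of Theorem \ref{thm3}]
\emph{Necessity.} We first show that protocols solving Problem \ref{prob2} on $\mathbb G^N_{\rm sc}$ also solve Problem \ref{prob1} without exosystem. Take two copies of a network from Problem \ref{prob1}, and denote the twin of node $i$ by $i'$. For each root in either copy, add $1/(2N)$ to the weight of the edge into it from each of the other $2N-1$ nodes. The new graph is strongly connected, and $\bar d_{\rm in}(i)+1$ bounds the in-degrees of $i$ and $i'$. With these bounds, \eqref{Lam2} gives
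\[
\zeta_i=\frac1{2+\bar d_{\rm in}(i)}\Big(\sum_{j=1}^Na_{ij}(y_i-y_j)+\iota_i(y_i-\bar y)\Big),
\]
where $\bar y$ is the average of all $2N$ outputs. The same formula holds in the second copy and for the messages. The averages cancel in the differences between twins. These differences therefore obey the closed loop of Problem \ref{prob1}, with arbitrary initial states, and $y_i-y_{i'}\to0$. This proves the claim. Necessity in (b) and (c) now follows from Theorems \ref{thm1} and \ref{thm2}. As $\mathbb G^N_{\rm sc}\subset\mathbb G^N$, Lemma \ref{lem:poly} also gives the growth condition in (a).

For the rest of (a), take two agents with $a_{21}=\bar d_{\rm in}(2)=1$ and $a_{12}=0$. Start agent 1 at $h\in\cH_1$ with zero protocol state. Then $y_1=w_h$ and $\eta_1=0$. From any initial state of agent 2 we have $y_2-w_h\to0$. Both models are arbitrary, so by linearity every model can track all of $\cW$.

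Moreover, $\hat\zeta_2=\eta_2/2$, and $\zeta_2=(y_2-w_h)/2$ has a stable transform. Regard $\zeta_2$ as an external input of agent 2 and its protocol. The state matrix $\mathbf A$ of this system depends only on the model of agent 2. Then $\det(I-\lambda\mathbf A)\check y_2$ is stable, and hence so is $\det(I-\lambda\mathbf A)\check w_h$. Keep the model of agent 2 fixed and vary that of agent 1. The nonzero polynomial $\det(I-\lambda\mathbf A)$ then annihilates all of $\cW$, so $\cW$ is finite-dimensional.

\emph{Sufficiency.} In (c), $D$ is irreducible and row stochastic. The proof of Theorem \ref{thm2} gives $\zeta_i\to0$, and hence $y_i-y_j\to0$.

In (a), every model extended by the fictitious exosystem has $\cW$ as its space of hidden responses. The extended models satisfy C1 by the tracking condition and C2 by Lemma \ref{lem:poly}. They describe the actual agents when $x_r=0$. So in (a), and in (b) with $p=1$, the protocol \eqref{prot} is defined and \eqref{err} and \eqref{est} hold. Below, $\cW_i$ refers to the model used in the design.

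Let $\cV_0$ be the set of nodes from which all other nodes can be reached. No edge enters $\cV_0$ from outside. The diagonal block of $D$ on $\cV_0$ is irreducible and row stochastic. The block on the remaining nodes is Schur, because each of them can be reached from $\cV_0$. We need the following property.
\begin{quote}
$(*)$ Let $w_i\in\cW_i$, $i\in\cV_0$, be such that $R_1w_i,\dots,R_lw_i$ do not depend on $i$. Then some $w\in\bigcap_{i=1}^N\cW_i$ satisfies $R_jw=R_jw_i$ for $j\le l$.
\end{quote}
In (a) all $\cW_i$ are equal, and any $w_i$ will do. In (b), $\cV_0$ contains all nodes. Decompose the signals by frequency. For $|\mu|=1$, the component of the complexification of $\cW_i$ at $\mu$ consists of all signals $f(k)\mu^k$, where $f$ is a scalar polynomial of degree less than some $m_i(\mu)$. For fixed $\mu$ these spaces are nested. Let the component of $w$ at $\mu$ be that of $w_i$ for an agent with the smallest $m_i(\mu)$, using the same agent for $\mu$ and $\bar\mu$. Filters act separately on the components, so $(*)$ follows.

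Since $\Lambda\mathbf 1=0$, each $w\in\bigcap_i\cW_i$ gives a solution of \eqref{err} with $\delta_i\in\cH_i$, $\tilde C_i\delta_i=w$ and $C_i^R\delta_i=Rw$ for all $i$. Call such a solution \emph{synchronous}. We claim that every persistent solution is synchronous.

Suppose that, after a synchronous solution has been subtracted, the layers $1,\dots,l-1$ vanish for all agents. Then \eqref{layer} holds. Lemma \ref{lem:diss}, applied on $\cV_0$, gives $\nu_i=0$ there. Hence the signals $o_i(k)=C_{i,l}A_{i,l}^kh_i^l(0)$, $i\in\cV_0$, coincide. By \eqref{layerout}, the hidden responses of the states $\delta_i(0)$ satisfy the hypothesis of $(*)$. Subtract the synchronous solution that $(*)$ provides. The earlier layers remain zero, and by observability layer $l$ now vanishes on $\cV_0$. On the remaining nodes, \eqref{layer} holds with a Schur block of $D$, so layer $l$ vanishes there as in the proof of Theorem \ref{thm1}. The claim follows by induction.

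Every solution of \eqref{err} is thus synchronous up to an exponentially decaying term. A synchronous solution contributes nothing to the last two terms of \eqref{est}. Hence $\tilde C_i\hat\xi_i\to0$, and $y_i-w\to0$ with the same $w$ for all $i$.
\end{proof}

For one non-introspective model, Problem \ref{prob2} on $\mathbb G^N$ is Problem 1 of \cite{LZSS}, except that \eqref{form} permits direct feedthrough, which \eqref{prot} does not use. The six assumptions of \cite[Theorem 1]{LZSS} can therefore be replaced by two exact conditions.

\begin{corollary}\label{cor}
For identical non-introspective agents, Problem 1 of \cite{LZSS} is solvable if and only if every output of \eqref{agent} with $u=0$ has at most polynomial growth, and from every $(x(0),\omega(0))$ some input drives $y$ to zero.
\end{corollary}

\begin{proof}
Here $\cW=\cW_\sigma$ is finite-dimensional and consists of the persistent parts of the free outputs. An input that gives $y\to0$ from $\xi(0)-h$ gives $y-w_h\to0$ from $\xi(0)$. Now apply Theorem \ref{thm3}(a).
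\end{proof}

\section{Examples}

All agents in this section are non-introspective and right-invertible, so C1 holds. We write
\[
S_\theta=\begin{pmatrix}\cos\theta&\sin\theta\\-\sin\theta&\cos\theta\end{pmatrix},\qquad b=\begin{pmatrix}0\\1\end{pmatrix},\qquad c=\begin{pmatrix}1&0\end{pmatrix}.
\]
Agent $i$ has $S_i=S_{\theta_i}$, where $\theta_i\in(0,\pi)$ is known only to that agent. There is no reference unless one is specified.

\subsection{Agents with arbitrary frequencies}

\noindent\textbf{Case I: bounded hidden responses.} Let $x_i(k+1)=u_i(k)$ and $y_i=x_i+c\,\omega_i$. A protocol of the type \eqref{prot0} is
\[
\hat\omega_i(k+1)=S_{\theta_i}\big(\hat\omega_i(k)+\tfrac16c\T\zeta_i(k)\big),\qquad u_i(k)=-cS_{\theta_i}\hat\omega_i(k).
\]
The variable $\chi_i=x_i+c\,\hat\omega_i$ satisfies $\chi_i(k+1)=\frac16\zeta_i(k)\cos\theta_i$. For $V_i=6\|\omega_i-\hat\omega_i\|^2+2\chi_i^2$ we find $\Delta V_i\le-2\zeta_iy_i+\frac{13}{18}\zeta_i^2$. By Lemma \ref{lem:diss}, the outputs synchronize on every strongly connected graph, for any number of agents and any frequencies.

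\medskip\noindent\textbf{Case II: triple integrators.} Let $(C_i,A_i,B_i)$ be the triple integrator of \cite[Section 4.1]{LZSS}, with arbitrary $E_i$, $G_i$ and $\theta_i$. Let the references be the polynomials of degree at most two. Each hidden response is such a polynomial plus a sinusoid, so $(1-\lambda)^2$, $1-\lambda$, $1$ is a filter chain. Problem \ref{prob1} is solvable with $q=3$. By Theorem \ref{thm2} it is not solvable with $q=0$.

\subsection{Agents in resonance with their disturbances}

\noindent\textbf{Case I: one output.} For $\theta_i$ in a nonempty set $\Theta\subset(0,\pi)$, let
\[
x_i(k+1)=S_{\theta_i}x_i(k)+b\,u_i(k)+\omega_i(k),\qquad y_i=c\,x_i .
\]
Each of these models satisfies all assumptions of \cite[Theorem 1]{LZSS}. The hidden responses are $cS_\theta^kx(0)+k\,cS_\theta^{k-1}\omega(0)$, so the polynomial in Lemma \ref{lem:poly}(i) must vanish at $e^{\pm\mathrm i\theta}$ for every $\theta\in\Theta$. Hence Problem \ref{prob1}, and Problem \ref{prob2} on $\mathbb G^N_{\rm sc}$, are solvable if and only if $\Theta$ is finite.

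\medskip\noindent\textbf{Case II: two outputs.} Add a scalar state with $x_i'(k+1)=u_i'(k)$ and a second output $x_i'+c\,\omega_i$. The second component of a hidden response is $cS_\theta^k\omega(0)$, which is bounded. If it vanishes, the first component is bounded. So $R_1=(0\ \ 1)$, $R_2=(1\ \ 0)$ is a filter chain, and Problem \ref{prob1} is solvable for $\Theta=(0,\pi)$. Statement (i) of Lemma \ref{lem:poly} fails here, so it cannot replace C2 when $p>1$.

\section{Conclusion}

For fixed graphs and linear time-invariant protocols, scalable regulated output synchronization of a class of discrete-time linear agents is possible exactly when each agent can steer its own error to zero and the class has a filter chain. Introspection, right-invertibility, minimum phase and common frequencies are not required. Without a reference, solvability has been characterized on graphs with a spanning tree and, for scalar outputs, on strongly connected graphs. For vector outputs on strongly connected graphs, we do not know whether the necessary conditions C1 and C2 are sufficient. As in \cite{LZSS}, each agent knows its own model exactly, and the convergence rate depends on the network.

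\section*{Appendices}
\appendix

\section{The proof of Lemma \ref{lem:poly}}\label{appA}

Assume (i). Let $\varphi_0$ be the square-free part of $\varphi$, and choose $M$ such that $\varphi$ divides $\varphi_0^M$. Then $\varphi_0^Mw$ is bounded for every hidden response $w$. A signal annihilated by $\varphi_0$ is bounded, so $\varphi_0^{j+1}w=0$ implies that $\varphi_0^jw$ is bounded. Hence $\varphi_0^MI_p,\dots,\varphi_0I_p,I_p$ is a filter chain.

If (iii) fails, spectral decomposition of $\cH_\sigma$ gives a nonzero hidden response whose modes all have modulus greater than one. Every filtered version of it is zero or unbounded, so (ii) fails.

Let $p=1$ and assume (ii). For each nonzero hidden response $w$, some nonzero entry of some $R_l$ maps $w$ to a bounded signal. The product of all nonzero entries therefore makes every hidden response bounded. By (iii) and \eqref{poles}, its roots off the unit circle can be deleted. This gives (i).

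Finally, suppose that (iii) holds and $\sum_\sigma\cW_\sigma$ is finite-dimensional. The least common denominator of the transforms of a basis then satisfies (i). \qed

\section{The proofs of Lemmas \ref{lem:F} and \ref{lem:diss}}\label{appB}

\begin{proof}[The proof of Lemma \ref{lem:F}]
We drop indices and tildes, and let $n$ be the state dimension. Let $\cV^*$ be the largest subspace of $\ker C$ that is invariant under $A+BF_0$ for some $F_0$. By the invariant subspace algorithm \cite{wonham}, $\cV^*$ is the set of initial states from which some input gives $e(0)=\dots=e(n-1)=0$. Consequently, along any trajectory, $\xi(k)$ modulo $\cV^*$ is a fixed linear function of $e(k),\dots,e(k+n-1)$. So $e\to0$ implies $\xi\to0$ modulo $\cV^*$.

Let $\mathcal T$ be the sum of $\cV^*$ and the reachable subspace. It is $A$-invariant and contains the range of $B$, so the dynamics modulo $\mathcal T$ is autonomous. By hypothesis all its solutions tend to zero. The pair induced by $(A+BF_0,B)$ modulo $\cV^*$ is therefore stabilizable. Choose $F_1$ that vanishes on $\cV^*$ and stabilizes this pair, and take $F=F_0+F_1$.
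\end{proof}

\begin{proof}[The proof of Lemma \ref{lem:diss}]
There is a positive vector $\gamma$ with $\gamma\T D\le\gamma\T$ entrywise. In the first case take $\gamma\T=\mathbf 1\T(I-D)^{-1}$, and in the second take a left Perron vector. The Cauchy--Schwarz inequality gives
\[
\sum_i\gamma_i\|o_i-\nu_i\|^2\le\sum_{i,j}\gamma_id_{ij}\|o_j\|^2\le\sum_j\gamma_j\|o_j\|^2 .
\]
The right side of \eqref{diss} equals $\|o_i-\nu_i\|^2-\|o_i\|^2-\frac14\|\nu_i\|^2$. So the nonnegative sequence $\sum_i\gamma_iV_i$ decreases by at least $\frac14\sum_i\gamma_i\|\nu_i\|^2$ in each step. Hence every $\nu_i$ is square summable.
\end{proof}

\section{The proof of the necessity of a filter chain}\label{appC}

Fix protocols that solve Problem \ref{prob1}. We extract a filter chain from them in five steps. Nothing is assumed about the stability of the protocol states or of the messages.

\medskip\noindent\textbf{Step 1: Hidden responses have at most polynomial growth}

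For $N=1$ we have $\Lambda=\epsilon$, where $\epsilon=1/(2+\bar d_{\rm in}(1))$ is any number in $(0,\frac12]$. The closed loop has the state $\col(\xi,x_c)$, a state matrix $\mathbf A_0+\epsilon\mathbf A_1$, and a fixed output matrix $\mathbf C$ for $e$. Choose $\varrho>1$ such that $\mathbf A_0$ has no eigenvalue with modulus in $(1,\varrho]$. The spectral projector $\mathbf P(\epsilon)$ for the eigenvalues of modulus greater than $\varrho$ is continuous at $\epsilon=0$. For $\epsilon>0$ all outputs tend to zero, so $\mathbf C\mathbf P(\epsilon)=0$. Hence $\mathbf C\mathbf P(0)=0$, and $\mathbf C\mathbf A_0^k$ has at most polynomial growth. For $\epsilon=0$, $\xi(0)=h\in\cH_\sigma$ and $x_c(0)=0$, the signals $z$, $x_c$ and $u$ stay zero, and $e=w_h$. Thus \eqref{poles} applies to all hidden responses.

\medskip\noindent\textbf{Step 2: Testing on paths and rings}

Regard a model $\sigma$ with its protocol as a system with input $\nu=\col(\zeta,\hat\zeta)$ and output $o=\col(e,\eta)$. It has no direct feedthrough. Hence $\check o=f-\Xi_\sigma\check\nu$, where $\Xi_\sigma$ is rational, $\Xi_\sigma(0)=0$, and $f$ is the transform of the response for $\nu=0$. Put
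\[
T_\sigma=(2I+\Xi_\sigma)^{-1}\Xi_\sigma,\qquad E_p=(I_p\ \ 0).
\]
Then $T_\sigma(0)=0$. If $\nu=\frac12(o-o')$ for some signal $o'$, then
\begin{equation}\label{link}
\check o=T_\sigma\check o'+(I-T_\sigma)f .
\end{equation}
A \emph{word} of length $n\ge0$ is a product $T_{\sigma_n}\cdots T_{\sigma_1}$; the empty word is $I$. We claim that
\begin{equation}\label{three}
E_pU,\qquad E_pU(I-\vartheta W)^{-1},\qquad E_pU(I-T_\sigma)E_p\T\check w\qquad\text{are stable}
\end{equation}
for all words $U$, all words $W$ of length $n\ge2$, all $\vartheta\in(0,1)$, all $\sigma\in\cF$ and all $w\in\cW_\sigma$.

Take the path with $\mathscr C=\{1\}$, $\bar d_{\rm in}(1)=0$ and $a_{i,i-1}=\bar d_{\rm in}(i)=2$ for $i\ge2$. Then $\nu_1=\frac12o_1$ and $\nu_i=\frac12(o_i-o_{i-1})$. Start from the zero state, and subtract an arbitrary vector $v/2$ from $\nu_1$ at time $0$ only. From time $1$ on this is a closed-loop trajectory, so $e_N\to0$. By \eqref{link}, $\check e_N=E_pT_N\cdots T_1v$. This proves the first claim.

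Next add an edge with $a_{1n}=\vartheta/(1-\vartheta)$, and put $\bar d_{\rm in}(1)=2a_{1n}$. Then $\nu_1=\frac12(o_1-\vartheta o_n)$. Choose the models so that $W=T_n\cdots T_1$ and $U=T_N\cdots T_{n+1}$. The same impulse gives $\check o_n=W(\vartheta\check o_n+v)$ and $\check o_N=U\check o_n$. Hence $E_pUW(I-\vartheta W)^{-1}$ is stable. Multiplying by $\vartheta$ and adding $E_pU$ gives the second claim.

For the third claim, return to the path and apply no impulse. Give agent 1 the model $\sigma$ and an initial state $h\in\cH_\sigma$ with $w_h=w$. This fixes $x_r(0)$. Let all remaining initial states be zero. Then $f_1=E_p\T\check w$ and
\[
\check e_N=\sum_{j=1}^NE_pT_N\cdots T_{j+1}(I-T_j)f_j .
\]
This sum is stable. If $N\ge2$, its terms with $j\ge2$ form the last error of the path $2,\dots,N$, with agent 2 as the root and the same initial states. Their sum is stable too. So the term with $j=1$ is stable, as claimed.

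\medskip\noindent\textbf{Step 3: Bounding the traces of words}

We now use linear algebra over the field $\R(\lambda)$. Among the rows of all matrices $E_pU$, choose a basis of their span. Let $O$ be the matrix with these $m$ rows, and let $O^+$ be a rational right inverse of $O$. The span is invariant under right multiplication by words and contains the rows of $E_p$. Hence
\[
OW=\bar WO\quad\text{with}\quad\bar W=OWO^+,\qquad E_p=E_pO^+O,
\]
and $W\mapsto\bar W$ is multiplicative. By \eqref{three}, the matrices $OW$ are stable for all words $W$, and so are the vectors
\begin{equation}\label{g}
g=O(I-T_\sigma)E_p\T\check w=(I-\bar T_\sigma)OE_p\T\check w,\qquad w\in\cW_\sigma .
\end{equation}

Let $\Omega$ be the open unit disc without the poles of $O^+$. Every $\bar W$ is analytic on $\Omega$. If $W$ has length at least two and $\vartheta\in(0,1)$, then $I-\vartheta\bar W$ has the inverse $O(I-\vartheta W)^{-1}O^+$, which is analytic on $\Omega$ by \eqref{three}. Therefore
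\begin{equation}\label{inv}
I-\vartheta\bar W(\lambda)\text{ is invertible for all }\lambda\in\Omega .
\end{equation}

Let $W$ be a word of length $n\ge1$. For small $\lambda\in\Omega$ the matrix $O(\lambda)$ has full row rank, so the eigenvalues of $\bar W(\lambda)$ are eigenvalues of $W(\lambda)$. They are thus bounded by a constant times $|\lambda|^n$ as $\lambda\to0$.

Suppose that $\bar W(\lambda_0)$ has an eigenvalue $\mu_0$ with $|\mu_0|>1$ for some $\lambda_0\in\Omega$. The function $\lambda\mapsto\det(\mu_0I-\bar W(\lambda))$ vanishes at $\lambda_0$ but not near $0$. By Hurwitz's theorem, every $\mu$ close to $\mu_0$ is an eigenvalue of $\bar W(\lambda)$ for some $\lambda\in\Omega$. Choose such a $\mu$ for which $\mu^t$ is real and greater than one for some integer $t\ge2$. Then $W^t$ and $\vartheta=\mu^{-t}$ contradict \eqref{inv}.

Hence $|\tr\bar W|\le m$ on $\Omega$. The trace therefore extends analytically to the open disc, and it vanishes to order at least $n$ at $0$. The Schwarz lemma gives
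\begin{equation}\label{trace}
|\tr\bar W(\lambda)|\le m|\lambda|^n,\qquad|\lambda|<1 .
\end{equation}
This also holds for the empty word.

\medskip\noindent\textbf{Step 4: A triangular form common to all models}

Let $\mathfrak A$ be the algebra spanned over $\R(\lambda)$ by all $\bar W$, and let
\[
\mathfrak J=\{X\in\mathfrak A:\ \tr(XY)=0\text{ for all }Y\in\mathfrak A\}.
\]
This is a two-sided ideal. Each $X\in\mathfrak J$ has $\tr X^t=0$ for all $t\ge1$, so it is nilpotent. An algebra of nilpotent $m\times m$ matrices can be put in strictly triangular form \cite{radjavi}, so $\mathfrak J^m=0$. The subspaces $\mathfrak J^t\R(\lambda)^m$ are $\mathfrak A$-invariant and decrease to zero. A basis adapted to them gives an invertible rational matrix $Q$ with two properties: $QXQ^{-1}$ is block lower triangular for all $X\in\mathfrak A$, and its diagonal blocks vanish for $X\in\mathfrak J$. We write $X^{lj}$, $1\le l,j\le r$, for the blocks of $QXQ^{-1}$.

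The form $\tr(XY)$ is nondegenerate on $\mathfrak A/\mathfrak J$. Choose finitely many words $W_t$ such that the $\bar W_t$ give a basis of this quotient, and let $X_t\in\mathfrak A$ give the dual basis. Then
\[
Y-\sum_t\tr(Y\bar W_t)X_t\in\mathfrak J\qquad\text{for all }Y\in\mathfrak A .
\]
The inverse $Y_\sigma=(I-\bar T_\sigma)^{-1}$ exists, because the eigenvalues of $\bar T_\sigma(\lambda)$ are small near $\lambda=0$. It lies in $\mathfrak A$ by the Cayley--Hamilton theorem. Thus
\begin{equation}\label{res}
(I-\bar T_\sigma^{ll})^{-1}=Y_\sigma^{ll}=\sum_tc_{\sigma,t}X_t^{ll},\qquad c_{\sigma,t}=\tr(Y_\sigma\bar W_t).
\end{equation}
For small $\lambda\in\Omega$ we have $c_{\sigma,t}=\sum_{n\ge0}\tr(\bar T_\sigma^n\bar W_t)$. By \eqref{trace} this series converges locally uniformly on the open disc, and the identity theorem gives
\[
|c_{\sigma,t}(\lambda)|\le\frac m{1-|\lambda|},\qquad|\lambda|<1 .
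\]
So the rational functions $c_{\sigma,t}$ have at most simple poles on the unit circle. The matrices $X_t$ in \eqref{res} do not depend on $\sigma$.

\medskip\noindent\textbf{Step 5: Constructing the filters}

Let $Z$ be the finite set of points of the unit circle at which $O^+$, $Q$, $Q^{-1}$ or some $X_t$ has a pole. Let $\kappa\ge0$ be an integer bounding the orders of these poles. Call the other points of the circle \emph{regular}. Put $\Phi=QOE_p\T$, with block rows $\Phi^1,\dots,\Phi^r$. All these objects are common to the whole class.

Let $w\in\cW_\sigma$ and $\phi=\Phi\check w$. By \eqref{g} and the triangular form,
\begin{equation}\label{rec}
\phi^l=Y_\sigma^{ll}\Big((Qg)^l+\sum_{j<l}\bar T_\sigma^{lj}\phi^j\Big),\qquad\check w=E_pO^+Q^{-1}\phi .
\end{equation}
Recall that $g$ is stable and that $\bar T_\sigma=(OT_\sigma)O^+$ with $OT_\sigma$ stable. At a regular point, $Qg$ and $\bar T_\sigma^{lj}$ are therefore analytic, and $Y_\sigma^{ll}$ has at most a simple pole by \eqref{res}. At a point of $Z$, their pole orders are at most $\kappa$, $3\kappa$ and $3\kappa+1$, respectively. By \eqref{rec}, the pole orders of $\phi$ and $\check w$ on $Z$ are at most
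\[
M=r(6\kappa+1)+2\kappa,
\]
which depends on neither $\sigma$ nor $w$.

Let $\varphi$ be the monic polynomial whose roots are the points of $Z$, each taken once. It is real, because $Z$ is closed under conjugation. Let $\psi$ be the least common denominator of the entries of $\Phi$. Neither polynomial vanishes at a regular point. Define
\[
R_l=\varphi^M\psi\,\Phi^l\quad(1\le l\le r),\qquad R_{r+j}=\varphi^{M-j}I_p\quad(1\le j\le M).
\]
We check with \eqref{poles} that this is a filter chain. Let $w\in\cW_\sigma$ be nonzero, so that $\check w$ has a pole on the unit circle.

Suppose first that $\check w$ has a pole at a regular point. By \eqref{rec}, so does $\phi$. Let $l$ be the least index for which $\phi^l$ has a pole at some regular point. By \eqref{rec}, all poles of $\phi^l$ at regular points are simple. For $j\le r$, the vector $R_j\check w=\varphi^M\psi\,\phi^j$ has no pole on $Z$, and at regular points it has the same pole orders as $\phi^j$. Hence $R_jw=0$ for $j<l$, and $R_lw$ is nonzero and bounded.

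Otherwise all poles of $\check w$ lie in $Z$. Let $t\in\{1,\dots,M\}$ be their largest order. Then $\varphi^tw=0$. Since $\psi\Phi$ is polynomial, all filters before $\varphi^{t-1}I_p$ annihilate $w$, while $\varphi^{t-1}w$ is nonzero and bounded. This proves C2 and completes the proof of Theorem \ref{thm1}.

Finally, let $p=1$ and $q=0$. We can take $O=1$, so that $m=1$ and $\bar T_\sigma=T_\sigma$. By \eqref{trace}, $|T_\sigma(\lambda)|\le|\lambda|$, and \eqref{g} gives $|\check w(\lambda)|\le|g(\lambda)|/(1-|\lambda|)$ on the open disc. The poles of $\check w$ are therefore simple, so every hidden response is bounded. This completes the proof of Theorem \ref{thm2}. \qed

\end{document}
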